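\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bS}{\bm{\mathcal{S}}}
\newcommand{\bT}{\bm{\mathcal{T}}}
\newcommand{\bU}{\bm{\mathcal{U}}}
\newcommand{\bM}{\bm{\mathcal{M}}}
\newcommand{\oS}{\overline{\mathcal{S}}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Short Proof of the Optimal Key Rate for Decentralized Secure Aggregation with Arbitrary Collusion and Heterogeneous Security Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
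In decentralized secure aggregation, each of $K\ge 3$ users broadcasts one message, computed from its input and a pre-distributed key, and every user recovers the sum of the inputs. Li, Zhang and Caire determined the optimal communication and source key rates when a monotone family of input sets, covering at least one user, must be hidden from a monotone family of colluding sets. Their model has independent uniform inputs over a finite field, zero error and perfect security. We give a short, self-contained proof of their theorem in full. Its three cases are the values of one linear program that assigns a weight to each user. Shannon's bound on key entropy turns any scheme into feasible weights, and one Vandermonde matrix turns optimal weights into a scheme. Neither step distinguishes the three cases. The scheme is explicit and exists over every finite field, for a suitable input length.
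\end{abstract}

\section{Introduction}
In federated learning~\cite{mcmahan}, users train a common model by adding up their local updates. Secure aggregation~\cite{bonawitz} computes this sum while concealing the individual updates. Perfect security is paid for in correlated randomness. Hiding all $K$ inputs takes $K-1$ key symbols per input symbol, whether the sum is decoded by a server~\cite{ZS} or, as in decentralized secure aggregation (DSA), by every user~\cite{DSA}.

Less randomness may suffice when only certain inputs must be hidden, and only from certain sets of users. Li, Zhao and Sun~\cite{LZS} found the exact amount for the server model, and Li, Zhang and Caire~\cite{LZC} found it for DSA. The same approach has been applied to hierarchical~\cite{hier} and multi-server~\cite{multi} networks.

The proof in~\cite{LZC} follows that of~\cite{LZS}, and we know of no other proof of the DSA theorem. Its converse rests on four entropy lemmas and treats explicitly protected, implicitly protected and unprotected users separately. Its achievability part uses four schemes. One is imported from~\cite{DSA}. The other three are obtained from the Schwartz--Zippel lemma over a large field, and each needs its own rank computation.

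This paper proves the same theorem in three short steps.
\begin{itemize}
\item We show that the three-case formula for the key rate is the value of a single linear program. This is the only place where the cases, or the implicitly protected users, appear.
\item We prove the converse from the fact that a user's key decrypts its message. Both entropy inequalities that we need are then instances of one line of Shannon's.
\item We give one explicit scheme for all parameters. The users hold disjoint parts of a random Reed--Solomon codeword, and each masks its input with its own contribution to the parity checks.
\end{itemize}

Several ingredients are due to others. The chain-rule weights of Section~\ref{sec:weights}, the second inequality of Lemma~\ref{lem:split}, the optimal key sizes and the identity~\eqref{eq:total} come from~\cite{LZS,LZC}. We prove again what we use of them. Inequality~\eqref{eq:shannon} is Shannon's argument~\cite{shannon}. Recoverability statements like Lemma~\ref{lem:decrypt} are known in private computation, and Sun~\cite[Lemma~1]{Sun} bases a converse for interactive summation on one. The use of Reed--Solomon codes for secret sharing is classical~\cite{MS}. Vandermonde-type zero-sum keys appear in~\cite{HSA}, and an explicit scheme replaces a random one in~\cite{YZWT}, in both cases for other aggregation models.

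\section{Problem Statement and Definitions}
We use the model of~\cite{LZC}. Fix $K\ge3$ and a finite field $\F_q$, and measure entropy in $q$-ary units. For $\cA\subseteq[K]\triangleq\{1,\dots,K\}$, let $\cA^c=[K]\setminus\cA$. We write $W_\cA=(W_k)_{k\in\cA}$ for random variables and $w(\cA)=\sum_{k\in\cA}w_k$ for real numbers.

User $k$ has an input $W_k$ and a key $Z_k$. The inputs are independent and uniform on $\F_q^L$, and $W_{[K]}$ is independent of $Z_{[K]}$. All keys are functions of a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols. User $k$ broadcasts a message $X_k$ of $L_X$ symbols, which is a function of $(W_k,Z_k)$. Every user $u$ must recover $W_\Sigma\triangleq\sum_{k\in[K]}W_k$:
\begin{equation}\label{eq:correct}
\text{[Correctness]}\quad H\big(W_\Sigma\,\big|\,X_{[K]\setminus\{u\}},W_u,Z_u\big)=0 .
\end{equation}

The security sets and the colluding sets form nonempty families $\bS$ and $\bT$ of subsets of $[K]$. Both are monotone, that is, closed under taking subsets. As in~\cite{LZC}, the set of explicitly protected users
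\[
\cE\triangleq\textstyle\bigcup_{\cS\in\bS}\cS
\]
is nonempty. We do not need the convention of~\cite{LZC} that colluding sets have at most $K-2$ members.

A \emph{coalition} is a set $\cC=\cT\cup\{u\}$ with $\cT\in\bT$ and $u\in[K]$. For every $\cS\in\bS$ and every coalition $\cC$ we require
\begin{equation}\label{eq:secure}
\text{[Security]}\quad I\big(W_\cS;X_{[K]}\,\big|\,W_\Sigma,W_\cC,Z_\cC\big)=0 .
\end{equation}
In~\cite{LZC} the message $X_u$ is omitted from $X_{[K]}$. This makes no difference, since the conditioning determines it.

A pair $(R_X,R_{Z_\Sigma})$ is achievable if, for some $L$, a scheme satisfying~\eqref{eq:correct} and~\eqref{eq:secure} has $L_X/L\le R_X$ and $L_{Z_\Sigma}/L\le R_{Z_\Sigma}$. The optimal rate region $\mathcal R^*$ is the closure of the set of achievable pairs.

We will use~\eqref{eq:secure} in the following form. Call
\[
V_\cC\triangleq(X_{[K]},W_\Sigma,W_\cC,Z_\cC)
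\]
the \emph{view} of $\cC$. Suppose that $\cS\cap\cC=\emptyset$ and $\cS\cup\cC\ne[K]$. Then $W_\Sigma$ has a uniform summand from outside $\cS\cup\cC$, so $W_\cS$ is independent of $(W_\Sigma,W_\cC,Z_\cC)$. For such a pair, \eqref{eq:secure} is therefore equivalent to
\begin{equation}\label{eq:view}
I(W_\cS;V_\cC)=0 .
\end{equation}

\subsection{Auxiliary Definitions}
\begin{definition}[Joint Sets]
A \emph{joint set} is a union $\cS\cup\cC$ of a set $\cS\in\bS$ and a coalition $\cC$. The family of all joint sets other than $[K]$ is denoted by $\bU$.
\end{definition}

Nonempty subsets of coalitions are coalitions, and nonempty subsets of joint sets are joint sets. To see this, intersect $\cS$ and $\cT$ with the subset, and if the subset omits $u$, let any of its members play the role of $u$.

The next definition restates Definitions 1--4 of~\cite{LZC}.

\begin{definition}[The Parameters $\oS$, $a^*$ and $\cQ$]
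The \emph{total security input set} is
\[
\oS\triangleq\cE\cup\{k:[K]\setminus\{k\}\text{ is a joint set}\}.
\]
Let $a^*$ be the maximum of $|\cU\cap\oS|$ over all joint sets $\cU$. Let $\bM$ be the family of joint sets that attain it, and let $\cQ$ be their union.
\end{definition}

Our proof works with the following quantity instead.

\begin{definition}[Admissible Weights]
A vector $w\in\mathbb R_{\ge0}^K$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
w_k\ge1\ \ \forall k\in\cE,\qquad w(\cU^c)\ge1\ \ \forall\,\cU\in\bU .
\end{equation}
Define
\begin{equation}\label{eq:rho}
\rho\triangleq\min_{w\text{ admissible}}\ \max_{\cU\in\bU}\ w(\cU).
\end{equation}
\end{definition}

Problem~\eqref{eq:rho} is a linear program with integer coefficients. Its objective is nonnegative and the all-ones vector is feasible, so it has a rational optimal solution.

\begin{example}\label{ex}
Let $K=4$, $\bS=\{\emptyset,\{1\}\}$ and $\bT=\{\emptyset\}$, so that $W_1$ must be hidden from each other user. The joint sets are the singletons and the pairs $\{1,u\}$. Thus $\oS=\{1\}$, $a^*=1$ and $\cQ=[4]$. The weights $(1,\frac12,\frac12,\frac12)$ are optimal, and $\rho=\frac32$.
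\end{example}

\section{Result}
\begin{theorem}[Li, Zhang and Caire~\cite{LZC}]\label{thm}
Let $K\ge3$, let $\F_q$ be any finite field, and let $\bS,\bT$ be nonempty monotone families with $\cE\neq\emptyset$. Then
\[
\mathcal R^*=\{(R_X,R_{Z_\Sigma}):R_X\ge1,\ R_{Z_\Sigma}\ge R^*_{Z_\Sigma}\},
\]
where
\begin{equation}\label{eq:formula}
R^*_{Z_\Sigma}=
\begin{cases}
K-1,&\text{if }a^*=K,\\
a^*,&\text{else if }a^*<|\oS|,\text{ or}\\
&\quad a^*=|\oS|\text{ and }|\cQ|<K,\\
a^*+b^*,&\text{otherwise.}
\end{cases}
\end{equation}
Here $b^*$ is the value of the following linear program in the variables $b_k\ge0$, $k\notin\oS$:
\begin{equation}\label{eq:lp}
\min_b\max_{\cU\in\bM}b(\cU\setminus\oS)\quad\text{s.t.}\quad b(\cU^c)\ge1\ \ \forall\,\cU\in\bM .
\end{equation}
\end{theorem}

For $\cU=\cS\cup\cT\cup\{u\}$ we have $\cU\setminus\oS=(\cT\cup\{u\})\setminus\oS$, so~\eqref{eq:lp} is the program of~\cite{LZC}. We first remove the case distinction.

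\begin{lemma}\label{lem:lp}
The right side of~\eqref{eq:formula} equals $\rho$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:adm} and the definition of $\oS$, every admissible $w$ has $w_k\ge1$ for all $k\in\oS$.

\emph{Suppose that $a^*=K$ or $a^*<|\oS|$.} Then no member of $\bU$ contains $\oS$. The indicator vector of $\oS$ is therefore admissible, hence optimal, and $\rho=\max_{\cU\in\bU}|\cU\cap\oS|$. If $a^*=K$, then $\oS=[K]$ and every nonempty set is joint, so $\rho=K-1$. If $a^*<|\oS|$, then $[K]$ is not joint, so $\rho=a^*$.

\emph{Suppose instead that $a^*=|\oS|<K$.} The set $[K]$ is not joint, since otherwise all sets of size $K-1$ would be joint and $\oS=[K]$. So $\bM$ consists of the members of $\bU$ that contain $\oS$. Any admissible $w$ restricts to a feasible point of~\eqref{eq:lp}, and it satisfies $w(\cU)\ge a^*+w(\cU\setminus\oS)$ for $\cU\in\bM$. Hence $\rho\ge a^*+b^*$.

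For the reverse inequality, take an optimal $b$ in~\eqref{eq:lp}. Scaling $b$ down does not increase the objective, so we may assume that $\min_{\cU\in\bM}b(\cU^c)=1$. For $\cU\in\bM$ we have $b(\cU\setminus\oS)=b([K]\setminus\oS)-b(\cU^c)$. Maximizing over $\cU$ gives
\begin{equation}\label{eq:total}
b^*=b([K]\setminus\oS)-1 .
\end{equation}
Let $w$ equal $1$ on $\oS$ and $b$ elsewhere. It is admissible, because every member of $\bU\setminus\bM$ omits a user of $\oS$. Thus $w(\cU)\le w([K])-1=a^*+b^*$ for all $\cU\in\bU$, and $\rho=a^*+b^*$.

Finally, if $|\cQ|<K$, choose a user outside $\cQ\supseteq\oS$. Its indicator vector is feasible in~\eqref{eq:lp} with value $0$, so $b^*=0$ and $\rho=a^*$.
\end{IEEEproof}

It remains to show that every scheme has $L_X\ge L$ and $L_{Z_\Sigma}\ge\rho L$, and that some scheme meets both bounds. Each of the next two sections opens with Example~\ref{ex}, as an illustration only.

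\section{Converse Proof of Theorem~\ref{thm}}
\subsection{Converse Proof of Example~\ref{ex}}
Let $\{u,i,j\}=\{2,3,4\}$. User $u$ knows nothing about $W_1$. Since a key decrypts its owner's message (Lemma~\ref{lem:decrypt} below), user $u$ would learn $W_1$ if it were given $Z_1$. It would also learn $W_1$ if it were given $(Z_i,Z_j)$, by subtracting $W_i$, $W_j$ and $W_u$ from the sum. Hence
\[
H(Z_1|Z_u)\ge L,\qquad H(Z_i,Z_j|Z_u)\ge L .
\]
The second bound gives a user $v\ne1$ with $H(Z_v)\ge L/2$. The first, applied to $v$, gives $H(Z_1,Z_v)\ge3L/2$.

\subsection{Key Lemmas}
Fix any scheme that satisfies~\eqref{eq:correct} and~\eqref{eq:secure}.

\begin{lemma}\label{lem:decrypt}
For every user $k$, $H(W_k|X_k,Z_k)=0$.
\end{lemma}

\begin{IEEEproof}
Let $O=(W_j,Z_j)_{j\ne k}$. The pair $(X_k,O)$ determines all messages, as well as the input and key of some other user. By~\eqref{eq:correct} it determines $W_\Sigma$, and hence $W_k$. Also, $W_k$ is independent of $(Z_k,O)$, so $(W_k,X_k)$ is independent of $O$ given $Z_k$. Therefore $H(W_k|X_k,Z_k)=H(W_k|X_k,Z_k,O)=0$.
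\end{IEEEproof}

The communication bound follows at once:
\[
L=H(W_k|Z_k)\le H(X_k|Z_k)\le L_X .
\]

\begin{lemma}\label{lem:split}
Every $\cU\in\bU$ that meets $\cE$ is a disjoint union $\cS\cup\cC$, with $\emptyset\ne\cS\subseteq\cE$, such that
\begin{equation}\label{eq:two}
H(Z_\cS|Z_\cC)\ge|\cS|L,\qquad H(Z_{\cU^c}|Z_\cC)\ge L .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $\cU$ as the disjoint union of a set $\cS\in\bS$ and a coalition $\cC$. If $\cS$ is empty, move one user $k\in\cU\cap\cE$ from $\cC$ to $\cS$, noting that $\{k\}\in\bS$.

Now $W_\cS$ is independent of $V_\cC$. If $\cC\ne\emptyset$, then $\cC$ is a coalition and this is~\eqref{eq:view}. If $\cC=\emptyset$, then $\cS=\{k\}$, and we apply~\eqref{eq:view} to a coalition $\{j\}$ with $j\neq k$. This is allowed because $K\ge3$, and it suffices because $V_{\{j\}}$ includes $V_\emptyset$.

If a random variable $F$ is independent of $V_\cC$ and is determined by $(V_\cC,Z_\cA)$, then
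\begin{equation}\label{eq:shannon}
H(F)=H(F|V_\cC)\le H(Z_\cA|V_\cC)\le H(Z_\cA|Z_\cC).
\end{equation}
By Lemma~\ref{lem:decrypt}, $(V_\cC,Z_\cA)$ determines $W_\cA$. For the first bound in~\eqref{eq:two}, take $\cA=\cS$ and $F=W_\cS$. For the second, take $\cA=\cU^c$ and
\[
F=\sum_{i\in\cS}W_i=W_\Sigma-\sum_{i\in\cC}W_i-\sum_{i\in\cU^c}W_i ,
\]
which has entropy $L$ because $\cS\neq\emptyset$.
\end{IEEEproof}

\subsection{Converse Proof of $R_{Z_\Sigma}\ge\rho$}\label{sec:weights}
Put $w_k=1$ for $k\in\cE$, and
\[
w_k=H\big(Z_k\,\big|\,(Z_j)_{j<k,\,j\notin\cE}\big)/L\qquad\text{for }k\notin\cE .
\]
For every $\cA\subseteq\cE^c$,
\begin{equation}\label{eq:chain}
H(Z_\cA|Z_{\cE^c\setminus\cA})\le w(\cA)L\le H(Z_\cA).
\end{equation}
Indeed, expand both entropies by the chain rule in increasing order of $k$. The term for $Z_k$ is conditioned on a superset of $\{Z_j:j<k,\,j\notin\cE\}$ on the left, and on a subset of it on the right.

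\emph{The vector $w$ is admissible.} Let $\cU\in\bU$. If $\cU$ omits a user of $\cE$, then $w(\cU^c)\ge1$. Otherwise $\cU\supseteq\cE\neq\emptyset$, and we split $\cU$ as in Lemma~\ref{lem:split}. We have $\cU^c\subseteq\cE^c$ and $\cE^c\setminus\cU^c=\cU\setminus\cE\subseteq\cC$, so~\eqref{eq:chain} and~\eqref{eq:two} give
\[
w(\cU^c)L\ge H(Z_{\cU^c}|Z_{\cU\setminus\cE})\ge H(Z_{\cU^c}|Z_\cC)\ge L .
\]

\emph{Every $\cU\in\bU\cup\{\emptyset\}$ satisfies $H(Z_\cU)\ge w(\cU)L$.} We use induction on $|\cU|$. If $\cU\cap\cE=\emptyset$, this is~\eqref{eq:chain}. Otherwise split $\cU$ as in Lemma~\ref{lem:split}. The set $\cC$ is a smaller member of $\bU\cup\{\emptyset\}$, so
\begin{align*}
H(Z_\cU)&=H(Z_\cC)+H(Z_\cS|Z_\cC)\\
&\ge w(\cC)L+|\cS|L=w(\cU)L .
\end{align*}

These two facts complete the converse:
\[
L_{Z_\Sigma}\ge H(Z_{[K]})\ge\max_{\cU\in\bU}w(\cU)L\ge\rho L .
\]

\section{Achievability Proof of Theorem~\ref{thm}}
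\subsection{Achievable Scheme of Example~\ref{ex}}
Take $q=5$ and $L=2$. Let $(Y_0,\dots,Y_4)\in\F_5^5$ be a uniformly random solution of $\sum_\alpha Y_\alpha=\sum_\alpha\alpha Y_\alpha=0$. This costs three symbols, and any three coordinates are independent and uniform. Following the weights $(1,\frac12,\frac12,\frac12)$, give two coordinates to user 1 and one to each other user:
\[
Z_1=Y_0\begin{bmatrix}1\\0\end{bmatrix}+Y_1\begin{bmatrix}1\\1\end{bmatrix},\qquad
Z_k=Y_k\begin{bmatrix}1\\k\end{bmatrix},\quad k=2,3,4 .
\]
The keys sum to zero, and $Z_1$ is uniform given any one other key. As shown below, these two properties make the messages $X_k=W_k+Z_k$ correct and secure.

\subsection{General Achievable Scheme}
Let $w$ be a rational optimal solution of~\eqref{eq:rho}. Choose an integer $\ell\ge1$ such that every $w_k\ell$ is an integer, and define the integers $P=w([K])\ell$ and $r=\rho\ell$. Applying~\eqref{eq:adm} to a set $\cU\in\bU$ with $w(\cU)=\rho$ gives
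\begin{equation}\label{eq:room}
P-r\ge\ell .
\end{equation}

Let $\F=\F_{q^e}$ be an extension field with at least $P$ elements, and take $L=e\ell$. An $\F_q$-linear isomorphism identifies $\F_q^L$ with $\F^\ell$ and preserves sums and uniformity. Assign to the users disjoint sets $\cP_k\subseteq\F$ with $|\cP_k|=w_k\ell$, and let $\cP$ be their union.

Independently of the inputs, draw $Y=(Y_\alpha)_{\alpha\in\cP}$ uniformly from the solutions over $\F$ of
\begin{equation}\label{eq:checks}
\sum_{\alpha\in\cP}\alpha^jY_\alpha=0,\qquad 0\le j<P-r,
\end{equation}
where $0^0=1$. Any $P-r$ columns of this system form an invertible Vandermonde matrix. So every assignment of values to any $r$ coordinates extends to exactly one solution. In other words, \emph{any $r$ coordinates of $Y$ are independent and uniform, and they determine $Y$}.

Let $Z_\Sigma$ consist of $r$ fixed coordinates of $Y$, and set
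\begin{equation}\label{eq:scheme}
Z_k=\sum_{\alpha\in\cP_k}Y_\alpha\,(1,\alpha,\dots,\alpha^{\ell-1})^{\top},\quad X_k=W_k+Z_k .
\end{equation}
Then $L_X=L$ and $L_{Z_\Sigma}=er=\rho L$, as required.

By~\eqref{eq:room}, the system~\eqref{eq:checks} includes the equations for $j=0,\dots,\ell-1$, and these say that $\sum_kZ_k=0$. Hence $\sum_kX_k=W_\Sigma$. Each user can compute its own message, so~\eqref{eq:correct} holds.

\subsection{Proof of Security}
\begin{lemma}\label{lem:keys}
For $\cU\in\bU$, the keys $Z_k$ with $k\in\cU$ are mutually independent, and those with $k\in\cU\cap\cE$ are uniform on $\F^\ell$.
\end{lemma}

\begin{IEEEproof}
These keys are functions of disjoint groups of coordinates of $Y$. The groups contain $w(\cU)\ell\le r$ coordinates in total, so these coordinates are independent and uniform. If $k\in\cE$, then $|\cP_k|\ge\ell$, so the Vandermonde vectors in~\eqref{eq:scheme} span $\F^\ell$ and $Z_k$ is uniform.
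\end{IEEEproof}

Fix $\cS\in\bS$ and a coalition $\cC$. Since~\eqref{eq:secure} conditions on $W_\cC$, we may replace $\cS$ by $\cS\setminus\cC$. If this set is empty, there is nothing to prove. If $\cS\cup\cC=[K]$, we remove one more user from $\cS$. This does not change the left side of~\eqref{eq:secure}, because that user's input is determined by $W_\Sigma$, $W_\cC$ and the other inputs in $\cS$. We may thus assume that $\cS\cap\cC=\emptyset$ and $\cU\triangleq\cS\cup\cC\in\bU$, and it suffices to prove~\eqref{eq:view}.

Condition on any value of $(W_\cU,Z_\cC)$. By Lemma~\ref{lem:keys}, $Z_\cS$ is still uniform, and hence so is $X_\cS$. Condition further on all keys, which fixes $X_\cS$. Then $W_{\cU^c}$ is still uniform, and hence so is $X_{\cU^c}$. It follows that $X_{\cC^c}=(X_\cS,X_{\cU^c})$ is uniform and independent of $(W_\cS,W_\cC,Z_\cC)$.

Since $W_\cS$ is independent of $(W_\cC,Z_\cC)$, it is therefore independent of $(X_{\cC^c},W_\cC,Z_\cC)$. This triple determines all messages and their sum $W_\Sigma$, so it determines $V_\cC$. This proves~\eqref{eq:view} and completes the proof of Theorem~\ref{thm}.

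\section{Discussion}
The two parts of the program~\eqref{eq:rho} have a direct meaning in the scheme. The objective makes the source key long enough for the keys of each set in $\bU$ to be independent. The constraints leave at least one input length of key outside each such set, which allows all keys to sum to zero. An implicitly protected user is one that must meet such a constraint alone, and this is why it needs no separate treatment.

The argument also proves the theorem of~\cite{LZS} for a server and $K\ge2$ users. There the coalitions are the members of $\bT$, including the empty set, so the case $\cC=\emptyset$ in Lemma~\ref{lem:split} is covered directly by~\eqref{eq:view}. In Lemma~\ref{lem:decrypt} and in the scheme, the sum is decoded from the messages alone. Nothing else changes. We have not treated the hierarchical and multi-server models~\cite{hier,multi}, in which an observer sees only some of the messages.

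\end{document}
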